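# BEYOND LYAPUNOV FUNCTIONS: A SHORT STATIONARITY PROOF FOR FEDERATED ADMM WITH ONE-BIT CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated ADMM with One-bit Consensus (FICO) trains personalized models that are coupled only through a shared binary code. Its main theorem bounds the average expected squared Karush–Kuhn–Tucker (KKT) residual by an $O(1/T)$ term plus a mini-batch noise term. The original proof uses four lemmas and a Lyapunov function with memory. We prove the theorem for the same algorithm, under the same assumptions, from two elementary facts. Local SGD is accurate enough that convexity alone gives the required descent, and the code can change only in a round whose local residual exceeds a fixed threshold. Three linear inequalities between scalars then finish the proof. The argument gives explicit constants and recovers the companion theorem on summable errors. It also shows that, under these assumptions, the code never changes when gradients are exact.

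## 1 INTRODUCTION

Personalized federated learning lets clients collaborate while keeping different models. pFed1BS (Cheng et al., 2026) coordinates such models through the signs of random sketches. FICO (Anonymous, 2026), introduced in what we call the *source paper*, makes sign agreement a constraint and treats it with the alternating direction method of multipliers (ADMM). Its analysis faces two sources of error: clients solve their subproblems by finitely many noisy steps, and the server changes the constraint set using compressed messages. This raises the question: *can one quantity control both errors?*

Nonconvex ADMM is usually analyzed by following the augmented Lagrangian through each block update and bounding dual increments by primal ones (Li & Pong, 2015; Hong et al., 2016; Wang et al., 2019). Proximal terms bring in increments from the preceding round, which Gonçalves et al. (2017) and Boţ & Nguyen (2020) absorb into a modified Lyapunov function. Lin et al. (2026) control cumulative dual ascent when both blocks are nonsmooth. These results concern a fixed problem and do not cover a constraint set selected from compressed messages.

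The closest work is the source paper's own proof, which is the only earlier proof of the theorem that we know. It follows the Lyapunov approach and estimates the objective error and the gradient error of local SGD separately. It also computes the exact cost of each flipped code coordinate, bounds the number of flips, and absorbs their cost into the Lyapunov decrease. We reuse, with proof, its optimality identities and its observation that a flip needs one client to cross the margin. Our local estimate has the same relative-error form as its Lemma 3, with a sharper coefficient.

We express both errors through the *local residual*, the gradient of a client's subproblem at its last SGD iterate. We then work with norms of whole sequences and solve a loop of linear inequalities. This last device is the small-gain idea (Zames, 1966), used in distributed optimization by Nedić et al. (2017).

The proof is simpler in three ways:

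- **One local estimate.** The assumed number of SGD steps makes the residual at most $\beta/200$ times the model step, plus noise, where $\beta$ is the proximal weight. No estimate of objective values along SGD is needed.
- **A threshold for code changes.** Any change of code forces a residual large enough to pay for the entire auxiliary update. Individual flips are neither priced nor counted.
- **Three scalar inequalities.** Summing over rounds first removes the need for memory terms and for balancing their coefficients.

## 2 PROBLEM FORMULATION

Client $k\in\{1,\dots,K\}$ has a loss $f_k:\mathbb R^d\to\mathbb R$ and a weight $p_k>0$, with $\sum_kp_k=1$. Fix a matrix $H\in\mathbb R^{m\times d}$ and a margin $\tau>0$. Each code $v\in\{-1,+1\}^m$ determines a closed convex cell

$$\mathcal C_v=\{s\in\mathbb R^m: v_js_j\ge\tau\text{ for all }j\}.$$

FICO addresses the problem

$$\min_{\{w_k,s_k\},\,v}\ \sum_kp_kf_k(w_k)\qquad\text{s.t.}\qquad Hw_k=s_k\in\mathcal C_v\quad\text{for all }k. \tag{1}$$

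Let $\lambda_k$ be the multiplier of $Hw_k=s_k$. The matrices $W,S,\Lambda$ have columns $w_k,s_k,\lambda_k$, and $f(W)=\sum_kp_kf_k(w_k)$. Vectors carry the Euclidean norm. Matrices with one column per client carry the inner product $\langle Y,Z\rangle=\sum_kp_k\langle y_k,z_k\rangle$ and its norm.

## 3 THE FICO METHOD

The method starts from $w_k^0$, $v^0$, $s_k^0\in\mathcal C_{v^0}$ and $\lambda_k^0=0$. Round $t\ge1$ produces the iterates with superscript $t$. The source paper numbers this round $t-1$ and stores $u_k=\lambda_k/\rho$.

### 3.1 Local Model Update

Client $k$ forms the objective

$$\phi_k^t(x)=f_k(x)+\frac\rho2\|Hx-s_k^{t-1}+\lambda_k^{t-1}/\rho\|^2+\frac\beta2\|x-w_k^{t-1}\|^2 \tag{2}$$

and takes $N_{k,t}$ SGD steps, with mini-batch gradient errors $\nu_{k,i}^t$:

$$x_0=w_k^{t-1},\qquad x_{i+1}=x_i-\gamma\big(\nabla\phi_k^t(x_i)+\nu_{k,i}^t\big),\qquad w_k^t=x_{N_{k,t}}. \tag{3}$$

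### 3.2 One-Bit Code Update

With $[z]_+=\max\{z,0\}$, the client computes

$$a_k^t=\frac{\rho Hw_k^t+\lambda_k^{t-1}+\eta s_k^{t-1}}{\rho+\eta},\qquad \delta_{k,j}^t=\frac{\rho+\eta}2\Big([\tau-a_{k,j}^t]_+^2-[\tau+a_{k,j}^t]_+^2\Big). \tag{4}$$

It uploads $q_k^t=\operatorname{sign}(\delta_k^t)$, where $\operatorname{sign}(0)=1$, and $\theta_k^t=\|\delta_k^t\|_1/m$. The server obtains $v^t$ from $v^{t-1}$ by flipping exactly those coordinates $j$ for which

$$v_j^{t-1}\sum_kp_k\theta_k^tq_{k,j}^t>\chi+\epsilon_{\rm tie}. \tag{5}$$

### 3.3 Projection and Dual Update

With $\Pi$ denoting Euclidean projection, the round ends with

$$s_k^t=\Pi_{\mathcal C_{v^t}}(a_k^t),\qquad \lambda_k^t=\lambda_k^{t-1}+\rho(Hw_k^t-s_k^t). \tag{6}$$

## 4 THEORETICAL ANALYSIS

Write $\mathcal N_{\mathcal C}(s)$ for the normal cone of $\mathcal C$ at $s$. The KKT residual $r_t\ge0$ in the selected cell is given by

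$$r_t^2=\sum_kp_k\Big[\|Hw_k^t-s_k^t\|^2+\|\nabla f_k(w_k^t)+H^\top\lambda_k^t\|^2+\operatorname{dist}^2\big(\lambda_k^t,\mathcal N_{\mathcal C_{v^t}}(s_k^t)\big)\Big]. \tag{7}$$

Appendix A restates the source paper's Assumptions A1–A6 and defines their parameters. In particular, $b$ is the batch size, $\bar\sigma^2$ is the noise level, and $N_{\max}\ge1$ bounds the number of local steps. Define the deterministic nonnegative constants $\alpha$ and $M$ by

$$\alpha^2=2\Big(f(W^0)-\sum_kp_k\underline f_k\Big)+\rho\|HW^0-S^0\|^2+\frac{2r_\lambda^2}\rho,\qquad M^2=\frac1\rho+\beta+\frac{(\rho h_{\rm op}+\eta)^2}\eta .$$

**Theorem 1 (Expected stationarity with fixed mini-batches).** *Let Assumptions A1–A6 hold, and put $c_0=2(400M)^2\alpha^2$ and $c_1=8(400M)^2\ell_\phi^2/(\beta\mu^2)$. Then, for every $T\ge1$,*

$$\min_{1\le t\le T}\mathbb E r_t^2\le\frac1T\sum_{t=1}^T\mathbb E r_t^2\le\frac{c_0}T+\frac{c_1\bar\sigma^2}b\le\frac{c_0}T+\frac{c_1N_{\max}\bar\sigma^2}b. \tag{8}$$

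The last bound is Theorem 1 of the source paper. Because the iterates are assumed bounded, a $c_1$ allowed to depend on $\bar\sigma^2/b$ would make the noisy case trivial. Our $c_1$ depends only on $\ell_f,\mu_f,h_{\rm op},\rho,\beta$ and $\eta$. We have not optimized the numerical factors. Appendix B.1 proves the theorem, and Appendix B.2 derives the source paper's second theorem from the same estimates.

## 5 COMPARISON WITH THE ORIGINAL PROOF

Both proofs use the classical block-by-block accounting of the augmented Lagrangian, and both bound dual increments using the full row rank of $H$. Table 1 lists the differences.

**Table 1: Ingredients of the two proofs of Theorem 1.**

| Task | Source paper | This paper |
|---|---|---|
| Local SGD | Objective bound, objective-gap contraction, conversion to distances and then gradients | One recursion for the gradient norm |
| Code selection | Exact reduction to a binary problem | Only the sign of one client's message |
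| Cost of a code change | Comparison of cell minima, per-coordinate cost, Hamming-distance bound, absorption | One threshold on the residual |
| Previous-round increments | Lyapunov function with two memory terms | Triangle inequality for sequences |
| Supporting lemmas | Four | Two, independent of each other |
| Displayed formulas | 89 numbered | About 20 |

## 6 CONCLUSION

The local residual controls both inexact optimization and compressed code selection in FICO, and this reduces the stationarity theorem to three linear inequalities. The proof applies to any server rule that flips a coordinate only when some client's sign favors the flip. It also clarifies the scope of the assumptions: they force the code to stay at its initial value when gradients are exact (Corollary 1). This says nothing about runs whose parameters violate Assumption A6.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been checked by a proof assistant.

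## A ASSUMPTIONS FOR THE ANALYSIS

These are the hypotheses of the source paper, in its numbering.

**Assumption A1 (Local objectives).** For every $k$, the gradient $\nabla f_k$ is $\ell_f$-Lipschitz, $f_k\ge\underline f_k>-\infty$, and $f_k+\frac{\mu_f}2\|\cdot\|^2$ is convex. Here $\ell_f,\mu_f\ge0$.

**Assumption A2 (Communication and cells).** Every client takes part in every round, and the initial state is deterministic. We have $\tau,\chi>0$, $\epsilon_{\rm tie}\ge0$ and $\sigma_{\rm H}:=\lambda_{\min}(HH^\top)>0$. Write $h_{\rm op}=\|H\|_{\rm op}$ and $p_{\min}=\min_kp_k$.

**Assumption A3 (Finite local updates).** The updates (3) use a fixed $\gamma>0$ and deterministic counts $1\le N_{k,t}\le N_{\max}<\infty$.

**Assumption A4 (Stability).** Almost surely, $\|W^t\|\le r_{\rm w}$, $\|S^t\|\le r_{\rm s}$ and $\|\Lambda^t\|\le r_\lambda$ for all $t\ge0$. The radii are finite and deterministic.

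**Assumption A5 (Gradient errors).** With batch size $b$, we have $\mathbb E\|\nu_{k,i}^t\|^2\le\sigma_k^2/b$ for finite constants $\sigma_k^2$. Write $\bar\sigma^2=\sum_kp_k\sigma_k^2$.

**Assumption A6 (Parameters and local computation).** For some $\kappa>0$, put

$$\mu=\beta-\mu_f,\qquad \ell_\phi=\ell_f+\rho h_{\rm op}^2+\beta,\qquad c_{\rm loc}=\ell_f+2\beta+2\kappa,\qquad \vartheta=1-\gamma\mu,$$

$$g_{\rm bd}=\max_k\|\nabla f_k(0)\|+\frac{\ell_fr_{\rm w}}{\sqrt{p_{\min}}},\qquad a_{\rm bd}=\frac{\max\{r_{\rm s},\,h_{\rm op}r_{\rm w}+r_\lambda/\rho\}}{\sqrt{p_{\min}}}.$$

The requirements are $\beta>\mu_f$, $\rho\sigma_{\rm H}>\max\{4\ell_f,5c_{\rm loc}^2/\beta\}$, $\gamma\le1/\ell_\phi$, and

$$N_{k,t}\ge\frac{\log(\ell_\phi/\mu)+2\log((\ell_\phi+\kappa)/\kappa)}{-\log\vartheta}, \tag{A.1}$$

$$\eta>\max\left\{16\rho,\ \frac{2g_{\rm bd}}{\tau\sqrt{\sigma_{\rm H}}},\ \frac{16(\beta^2+2\kappa^2)(\tau+a_{\rm bd})^2}{p_{\min}\sigma_{\rm H}\big(\beta-5c_{\rm loc}^2/(\rho\sigma_{\rm H})\big)\tau^2}\right\}. \tag{A.2}$$

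**Immediate consequences.** We have $c_{\rm loc}\ge\ell_f+2\beta\ge2\beta$ and $c_{\rm loc}\ge2\kappa$. The bracket in the last denominator of (A.2) lies in $(0,\beta]$. Hence

$$\rho\sigma_{\rm H}\beta\ge5(\ell_f+2\beta)^2,\qquad \rho\sigma_{\rm H}\ge20\max\{\beta,\kappa\},\qquad \eta\tau^2\sigma_{\rm H}p_{\min}\ge16\beta a_{\rm bd}^2. \tag{A.3}$$

Since $\|w_k^t\|\le r_{\rm w}/\sqrt{p_{\min}}$ and $\sqrt{\sigma_{\rm H}}\le h_{\rm op}$, we also have

$$\|\nabla f_k(w_k^t)\|\le g_{\rm bd},\qquad \max\big\{\sqrt{\sigma_{\rm H}}\,\|W^t\|,\ \|S^t\|,\ \|\Lambda^t\|/\rho\big\}\le a_{\rm bd}. \tag{A.4}$$

In particular, $a_{\rm bd}\ge\|S^0\|\ge\tau>0$.

## B STATIONARITY THEOREMS AND PROOFS

We state two lemmas, deduce the theorems from them, and prove the lemmas in Appendix C. Assumptions A1–A4 and A6 are in force throughout. Until an expectation is taken, we fix an outcome on which the bounds of A4 hold.

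Write $\Delta z^t=z^t-z^{t-1}$ for any sequence $z$. Let $e_k^t=\nabla\phi_k^t(w_k^t)$ be the local residual, and let $E^t$ have columns $e_k^t$. By (4) and (6),

$$(\rho+\eta)(a_k^t-s_k^{t-1})=\lambda_k^{t-1}+\rho(Hw_k^t-s_k^{t-1})=\lambda_k^t+\rho\Delta s_k^t. \tag{B.1}$$

Differentiating (2), and using the optimality condition of the projection in (6), we therefore get

$$\begin{aligned}e_k^t&=\nabla f_k(w_k^t)+H^\top(\lambda_k^t+\rho\Delta s_k^t)+\beta\Delta w_k^t,\\ \lambda_k^t-\eta\Delta s_k^t&=(\rho+\eta)(a_k^t-s_k^t)\in\mathcal N_{\mathcal C_{v^t}}(s_k^t).\end{aligned} \tag{B.2}$$

### B.1 Expected Stationarity with Fixed Mini-Batches

**Lemma 1 (Local accuracy).** *In every round,*

$$\|E^t\|\le\frac\beta{200}\|\Delta W^t\|+\xi_t,\qquad \xi_t:=\Big(\frac{4\gamma\ell_\phi^2}\mu\sum_kp_k\sum_{i=0}^{N_{k,t}-1}\vartheta^{N_{k,t}-1-i}\|\nu_{k,i}^t\|^2\Big)^{1/2}. \tag{B.3}$$

**Lemma 2 (Threshold for a code change).** *If $v^t\ne v^{t-1}$, then $\|E^t\|\ge\sqrt{\beta\eta}\,a_{\rm bd}\ge\beta\|\Delta W^t\|$.*

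*Proof of Theorem 1.* For a sequence $Z$ of matrices or scalars, let $\|Z\|_T=(\sum_{t=1}^T\|Z^t\|^2)^{1/2}$. We measure primal movement, dual movement, local residual and noise by the finite numbers

$$P=\sqrt{\beta\|\Delta W\|_T^2+\eta\|\Delta S\|_T^2},\qquad D=\sqrt{2/\rho}\,\|\Delta\Lambda\|_T,\qquad R=\frac{\|E\|_T}{\sqrt\beta},\qquad \Xi=\frac{\|\xi\|_T}{\sqrt\beta}.$$

**Step 1: Bound the primal movement.** Let $\mathcal L^t$ be the value at $(W^t,S^t,\Lambda^t)$ of the ordinary augmented Lagrangian

$$\mathcal L(W,S,\Lambda)=f(W)+\frac\rho2\|HW-S+\Lambda/\rho\|^2-\frac1{2\rho}\|\Lambda\|^2 .$$

We update its three arguments in turn.

*Models.* Convexity of $\phi_k^t$ gives $\phi_k^t(w_k^t)-\phi_k^t(w_k^{t-1})\le\langle e_k^t,\Delta w_k^t\rangle$. So the change in $\mathcal L$ is at most $\langle E^t,\Delta W^t\rangle-\frac\beta2\|\Delta W^t\|^2$.

*Auxiliary variables.* Let $J$ be the change in $\mathcal L$ plus $\frac\eta2\|\Delta S^t\|^2$. Completing the square shows that $S^t$ minimizes $\mathcal L(W^t,\cdot,\Lambda^{t-1})+\frac\eta2\|\cdot-S^{t-1}\|^2$ among matrices with columns in $\mathcal C_{v^t}$. If the code is unchanged, $S^{t-1}$ is such a matrix, so $J\le0$. If the code changes, note that only the nonnegative middle term of $\mathcal L$ is affected, and its new value is $\|\Lambda^t\|^2/(2\rho)$. Then (A.4), $\rho\le\eta$ and Lemma 2 give

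$$J\le\frac1{2\rho}\|\Lambda^t\|^2+\frac\eta2\|\Delta S^t\|^2\le\Big(\frac\rho2+2\eta\Big)a_{\rm bd}^2\le\frac3\beta\|E^t\|^2.$$

*Multipliers.* The change in $\mathcal L$ is $\langle\Delta\Lambda^t,HW^t-S^t\rangle=\|\Delta\Lambda^t\|^2/\rho$.

Adding the three changes and doubling, we obtain in every round

$$\beta\|\Delta W^t\|^2+\eta\|\Delta S^t\|^2\le2(\mathcal L^{t-1}-\mathcal L^t)+\frac2\rho\|\Delta\Lambda^t\|^2+2\langle E^t,\Delta W^t\rangle+\frac6\beta\|E^t\|^2. \tag{B.4}$$

Since $\mathcal L^T\ge\sum_kp_k\underline f_k-r_\lambda^2/(2\rho)$, we have $2(\mathcal L^0-\mathcal L^T)\le\alpha^2$. Summing (B.4) and applying Cauchy–Schwarz gives $P^2\le\alpha^2+D^2+2PR+6R^2$. This says $(P-R)^2\le\alpha^2+D^2+7R^2$, so

$$P\le\alpha+D+4R. \tag{B.5}$$

**Step 2: Bound the dual movement.** For $t\ge2$, subtract the first identity of (B.2) at $t-1$ from the one at $t$. Since $\|H^\top y\|\ge\sqrt{\sigma_{\rm H}}\|y\|$,

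$$\|\Delta\Lambda^t\|\le\rho\|\Delta S^t\|+\rho\|\Delta S^{t-1}\|+\frac{(\ell_f+\beta)\|\Delta W^t\|+\beta\|\Delta W^{t-1}\|+\|E^t\|+\|E^{t-1}\|}{\sqrt{\sigma_{\rm H}}}.$$

Also $\|\Delta\Lambda^1\|=\|\Lambda^1\|\le r_\lambda$. The triangle inequality for $\|\cdot\|_T$ therefore yields

$$\|\Delta\Lambda\|_T\le r_\lambda+2\rho\|\Delta S\|_T+\frac{(\ell_f+2\beta)\|\Delta W\|_T+2\|E\|_T}{\sqrt{\sigma_{\rm H}}}.$$

Multiply by $\sqrt{2/\rho}$, and use $\eta\ge16\rho$ and the first two bounds of (A.3):

$$D\le\alpha+\sqrt{\tfrac12\eta}\,\|\Delta S\|_T+\sqrt{\tfrac25\beta}\,\|\Delta W\|_T+R\le\alpha+0.95P+R. \tag{B.6}$$

The last step is Cauchy–Schwarz, with $\frac12+\frac25<0.95^2$.

**Step 3: Solve the three inequalities.** Lemma 1 gives $R\le P/200+\Xi$. Together with (B.5) and (B.6), this implies $P\le2\alpha+0.95P+5R\le2\alpha+0.975P+5\Xi$. Thus $P\le80\alpha+200\Xi$, and

$$P+D+R\le\alpha+1.96P+2\Xi\le400(\alpha+\Xi). \tag{B.7}$$

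**Step 4: Bound the KKT residual and take expectations.** Apply (6) to the first term of (7), and the two lines of (B.2) to the other two terms:

$$r_t\le\frac1\rho\|\Delta\Lambda^t\|+\big(\|E^t\|+\beta\|\Delta W^t\|+\rho h_{\rm op}\|\Delta S^t\|\big)+\eta\|\Delta S^t\|.$$

The triangle inequality, Cauchy–Schwarz and the definition of $M$ give $\|r\|_T\le M(P+D+R)$. By (B.7), almost surely,

$$\sum_{t=1}^Tr_t^2\le2(400M)^2\Big(\alpha^2+\frac1\beta\sum_{t=1}^T\xi_t^2\Big). \tag{B.8}$$

Since $\sum_{i\ge0}\vartheta^i=1/(\gamma\mu)$, Assumption A5 gives $\mathbb E\xi_t^2\le4\ell_\phi^2\bar\sigma^2/(\mu^2b)$. Taking expectations in (B.8) and dividing by $T$ proves the middle inequality of (8). The other two hold because a minimum is at most an average and $N_{\max}\ge1$. □

### B.2 Stationarity under Vanishing Gradient Errors

Nothing in this subsection is needed for Theorem 1. The next statement is Theorem 2 of the source paper.

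**Theorem 2 (Vanishing and summable errors).** *In place of Assumption A5, suppose that $\sum_kp_k\sum_i\mathbb E\|\nu_{k,i}^t\|^2\le\omega_t<\infty$. Then*

$$\min_{1\le t\le T}\mathbb Er_t^2\le\frac1T\sum_{t=1}^T\mathbb Er_t^2\le\frac{c_0}T+\frac{c_1}T\sum_{t=1}^T\omega_t,$$

*and this tends to zero whenever the averages of $\omega_t$ do. If $\sum_t\omega_t<\infty$, then almost surely $r_t\to0$, the code is eventually constant, $f(W^t)$ converges, and all accumulation points of $(W^t,S^t,\Lambda^t)$ are KKT points for the final cell.*

*Proof.* Since $\vartheta\le1$ and $\gamma\le1/\mu$, we have $\mathbb E\xi_t^2\le4\ell_\phi^2\omega_t/\mu^2$. The bound now follows from (B.8).

If $\sum_t\omega_t<\infty$, then $\sum_t\xi_t^2<\infty$ almost surely. On that event, (B.7) and (B.8) show that $r_t$, $E^t$ and all increments are square-summable. In particular $r_t\to0$ and $E^t\to0$, so Lemma 2 permits only finitely many code changes.

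By (B.4), the positive parts of $\mathcal L^t-\mathcal L^{t-1}$ are summable. As $\mathcal L^t$ is bounded below, it converges. So does $f(W^t)$, because $\Lambda^t$ is bounded and $HW^t-S^t\to0$.

Finally, each $\nabla f_k$ is continuous and the normal cone of the final cell has a closed graph. Hence $r_t\to0$ implies that every accumulation point satisfies $Hw_k=s_k\in\mathcal C_v$, $\nabla f_k(w_k)+H^\top\lambda_k=0$ and $\lambda_k\in\mathcal N_{\mathcal C_v}(s_k)$, where $v$ is the final code. □

**Corollary 1 (Exact gradients freeze the code).** *A code change in round $t$ requires $\xi_t\ge\frac{199}{200}\sqrt{\beta\eta}\,a_{\rm bd}>0$. In particular, if all gradient errors vanish, then $v^t=v^0$ for every $t$.*

*Proof.* In such a round, Lemmas 1 and 2 give $\|E^t\|\le\|E^t\|/200+\xi_t$ and $\|E^t\|\ge\sqrt{\beta\eta}\,a_{\rm bd}$. □

## C SUPPORTING LEMMAS AND PROOFS

### C.1 Local SGD Accuracy

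*Proof of Lemma 1.* Fix $k,t$ and omit these indices. By Assumption A1, $\phi$ is $\mu$-strongly convex with an $\ell_\phi$-Lipschitz gradient.

We use the classical fact (see Polyak, 1987) that $G(x)=x-\gamma\nabla\phi(x)$ is $\vartheta$-Lipschitz. Indeed, for $\phi\in C^2$ its Jacobian is symmetric with spectrum in $[1-\gamma\ell_\phi,1-\gamma\mu]\subseteq[0,\vartheta]$. The general case follows by mollifying $\phi$, which preserves both constants, and passing to the limit.

Since $\gamma\nabla\phi(G(x))=G(x)-G(G(x))$, it follows that $\|\nabla\phi(G(x))\|\le\vartheta\|\nabla\phi(x)\|$. The SGD step is $x_{i+1}=G(x_i)-\gamma\nu_i$, so

$$\|\nabla\phi(x_{i+1})\|\le\vartheta\|\nabla\phi(x_i)\|+\gamma\ell_\phi\|\nu_i\|.$$

Iterate this $N$ times and use $\|\nabla\phi(x_0)\|\le\|e\|+\ell_\phi\|\Delta w\|$:

$$(1-\vartheta^N)\|e\|\le\vartheta^N\ell_\phi\|\Delta w\|+\gamma\ell_\phi\sum_{i<N}\vartheta^{N-1-i}\|\nu_i\|.$$

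We have $\mu\le\beta\le\ell_\phi$, and $\ell_\phi\ge\rho\sigma_{\rm H}\ge20\kappa$ by (A.3). Thus (A.1) gives

$$\vartheta^N\le\frac\mu{\ell_\phi}\Big(\frac\kappa{\ell_\phi+\kappa}\Big)^2\le\frac\beta{400\,\ell_\phi}\le\frac12.$$

Therefore $\|e\|\le\frac\beta{200}\|\Delta w\|+2\gamma\ell_\phi\sum_{i<N}\vartheta^{N-1-i}\|\nu_i\|$. By Cauchy–Schwarz and $\sum_{i\ge0}\vartheta^i=1/(\gamma\mu)$, the square of the last term is at most $(4\gamma\ell_\phi^2/\mu)\sum_{i<N}\vartheta^{N-1-i}\|\nu_i\|^2$. The triangle inequality in the client-weighted norm gives (B.3). □

### C.2 The Code-Switching Threshold

*Proof of Lemma 2.* Suppose coordinate $j$ flips. The left side of (5) is then positive, so some client $k$ has $q_{k,j}^t=v_j^{t-1}$. By (4), $\delta_{k,j}^t$ has the sign opposite to $a_{k,j}^t$ whenever $a_{k,j}^t\ne0$. Hence $v_j^{t-1}a_{k,j}^t\le0$. But $v_j^{t-1}s_{k,j}^{t-1}\ge\tau$, so $\|a_k^t-s_k^{t-1}\|\ge\tau$.

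By (B.1) and (B.2), $e_k^t-\beta\Delta w_k^t=\nabla f_k(w_k^t)+(\rho+\eta)H^\top(a_k^t-s_k^{t-1})$. By (A.4) and (A.2), this vector has norm at least $\eta\tau\sqrt{\sigma_{\rm H}}-g_{\rm bd}\ge\frac12\eta\tau\sqrt{\sigma_{\rm H}}$. Keeping only column $k$ and using the last bound of (A.3), we find

$$\|E^t-\beta\Delta W^t\|\ge\tfrac12\eta\tau\sqrt{\sigma_{\rm H}p_{\min}}\ge2\sqrt{\beta\eta}\,a_{\rm bd}.$$

On the other hand, (A.4) and $\eta\sigma_{\rm H}\ge\rho\sigma_{\rm H}\ge4\beta$ give

$$\beta\|\Delta W^t\|\le\frac{2\beta a_{\rm bd}}{\sqrt{\sigma_{\rm H}}}\le\sqrt{\beta\eta}\,a_{\rm bd}.$$

The triangle inequality now yields $\|E^t\|\ge\sqrt{\beta\eta}\,a_{\rm bd}$. □
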